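# Sharp Domain Requirements for Iterative Methods for Set-Valued Mixed Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Shemas and Billups use step size controls to solve mixed quasi-variational inequalities whose mappings are empty outside some domain. This paper determines, up to borderline cases, how large that domain must be for any method to succeed under their contraction condition $\theta>0$.

For single-valued data on a domain known only through evaluations, the critical shape among convex solids of revolution is a spindle with tips at the starting point and the solution. A solid containing the spindle in its interior permits a dimension-free method. If the solid does not contain the spindle, then $\Omega(d)$ evaluations are needed on convex domains in dimension $d$, and $e^{\Omega(d)}$ on star-shaped ones. Step size control requires a wider region, bounded by a logarithmic spiral.

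For set-valued data on a ball about the starting point, the critical radius is $(2-\theta)/\theta$ times the distance to a solution. Above it their method succeeds from a nearly best initial selection. Below it every method needs exponentially many evaluations, even if the values are polytopes.

## 1 Introduction

Let $H$ be a real Hilbert space. Let $S,T,G:H\to2^H$, $p:H\to H$ and $N:H\times H\to H$ be given, and let $A(\cdot,z)$ be maximal monotone for each $z\in H$. The *generalized nonlinear set-valued mixed quasi-variational inequality* of Huang et al. [8] asks for $u\in H$, $x\in S(u)$, $y\in T(u)$ and $z\in G(u)$ with

$$0\in N(x,y)+A(p(u),z). \tag{1}$$

Al-Shemas and Billups [1] allow empty values. Their algorithm shortens each step, by a factor $\alpha_n$, so that the iterates stay inside

$$D:=\operatorname{dom}S\cap\operatorname{dom}T\cap\operatorname{dom}G.$$

They prove convergence when a constant $\theta$, computed from the data, is positive and $\sum\alpha_n=\infty$.

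The second hypothesis concerns the run of the algorithm, and the domain may make it impossible to satisfy. We therefore ask what $D$ must contain, given a starting point $u_0$ and a solution $u^*$, and whether another method could manage with less.

Write $L=1-\theta=\sin\psi$. As a simple example, suppose that $S,T,G$ are single-valued on $D$. Suppose also that all we know of $D$ is that it contains the points within $r\|u^*-u_0\|$ of the segment $[u_0,u^*]$. Our results give two critical radii,

$$r_*=\tfrac12\tan(\psi/2),\qquad r_1=\sin\psi\;e^{-\psi\cot\psi}>r_*. \tag{2}$$

- If $r>r_1$, the algorithm of [1] converges with small steps. If $r<r_1$, it can fail in the plane for every choice of step sizes.
- If $r>r_*$, a different step size control converges linearly, at a cost independent of the dimension.
- If $r<r_*$, every method needs a number of evaluations at least linear in the dimension when $D$ is convex, and exponential when $D$ is star-shaped.

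Theorems 4.1 and 5.1 prove the last two statements for all convex solids of revolution at once. The critical shape is the spindle

$$\{u\mid\langle u-u_0,u^*-u\rangle\ge\cos\psi\,\|u-u_0\|\,\|u^*-u\|\}.$$

Set-valued data require much more room. Theorems 4.3 and 5.3 show that the critical ball about $u_0$ has radius $\frac{2-\theta}{\theta}\|u^*-u_0\|$, and that the algorithm of [1] attains this threshold.

Earlier work on proper domains typically imposes a condition at the boundary, such as a boundary condition on the values [2] or blow-up of an objective function [13]. We impose none. The complexity results for fixed points that we know of concern self-mappings or mappings defined everywhere. They include the optimal rate for contractions [12], exponential lower bounds for expansive mappings [6], algorithms for mildly expansive mappings [4], and CLS-completeness of Nadler's problem when the metric is part of the input [16]. None of them addresses the size of the domain.

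Several of our tools are classical. Algorithm 2 is Halpern's iteration [5], analyzed by following Browder's curve [3]. It is a standard consequence of monotonicity that this curve lies in the ball with diameter $[u_0,u^*]$. Theorem 4.3 is Nadler's argument [10], and hiding a direction from an algorithm goes back to Nemirovsky and Yudin [11]. The contribution here is the exact thresholds and the examples showing that no method can pass them.

## 2 Preliminaries

Let $M$ denote the Hausdorff distance, and let $J_\rho^{A(\cdot,z)}=(I+\rho A(\cdot,z))^{-1}$. We use the following hypotheses, taken from [1, Theorem 4.5].

- $S,T,G$ have closed values and are $M$-Lipschitz on $D$ with constants $\eta,\gamma,\mu$.
- $N$ is Lipschitz in its two arguments with constants $\beta,\xi$.
- $\langle N(x,y)-N(x',y),u-u'\rangle\ge\zeta\|u-u'\|^2$ for all $u,u'\in D$, $x\in S(u)$, $x'\in S(u')$ and $y\in H$.
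- $p$ is strongly monotone with constant $\delta$ and Lipschitz with constant $\sigma$.
- $\|J_\rho^{A(\cdot,z)}(v)-J_\rho^{A(\cdot,z')}(v)\|\le\lambda\|z-z'\|$ for all $v,z,z'$.
- The constant
$$\theta:=1-2\sqrt{1-2\delta+\sigma^2}-\sqrt{1-2\rho\zeta+\rho^2\beta^2\eta^2}-\lambda\mu-\rho\xi\gamma$$
lies in $(0,1)$.

In [1] the $M$-Lipschitz conditions are stated on all of $H$. Since a nonempty set is at infinite distance from the empty set, this would force $D=H$, so we impose them on $D$ only. We have also written $\zeta$ for a misprinted $\xi$ in [1, (11)].

An *instance* is a problem (1) satisfying these hypotheses. Throughout, $u_0=0$, $L=1-\theta$ and $\psi=\arcsin L$. Define

$$\Psi(u,x,y,z):=u-p(u)+J_\rho^{A(\cdot,z)}\big(p(u)-\rho N(x,y)\big).$$

By the definition of the resolvent, (1) is equivalent to $\Psi(u,x,y,z)=u$. We call $\|\Psi(u,x,y,z)-u\|$ the *residual*. The next lemma is the basic estimate of [1, 8].

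**Lemma 2.1** *Let $u,u'\in D$ and $\nu\ge0$. Let $(x,y,z)$ and $(x',y',z')$ be selections from $S,T,G$ at $u$ and $u'$. Suppose that each pair of corresponding selections is no farther apart than $1+\nu$ times the $M$-distance between the corresponding values. Then*

$$\|\Psi(u,x,y,z)-\Psi(u',x',y',z')\|\le L_\nu\|u-u'\|,$$

*where $L_\nu$ depends continuously on $\nu$ and $L_0=L$.*

**Proof** Put $w=u-u'$. Since resolvents are nonexpansive, the left side is at most

$$2\|w-(p(u)-p(u'))\|+\|w-\rho(N(x,y)-N(x',y))\|+\rho\xi\|y-y'\|+\lambda\|z-z'\|.$$

Expanding the squares of the first two norms gives the claim with

$$L_\nu=2\sqrt{1-2\delta+\sigma^2}+\sqrt{1-2\rho\zeta+\rho^2\beta^2\eta^2(1+\nu)^2}+(1+\nu)(\rho\xi\gamma+\lambda\mu).\qquad\square$$

An instance is *single-valued* if $S,T,G$ are single-valued on $D$. In that case $F(u):=\Psi(u,S(u),T(u),G(u))$ is $L$-Lipschitz on $D$, and its fixed point, if there is one, is the unique solution.

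All our examples have the form

$$p=S=I,\quad G\equiv0,\quad N(x,y)=x-y,\quad A(\cdot,z)=N_C,\quad\rho=1. \tag{3}$$

Here $N_C$ is the normal cone operator of a closed convex set $C$, and $T$ is closed-valued and $M$-Lipschitz on its domain with constant $L$. The hypotheses then hold with $\theta=1-L$, and $\Psi=P_C(y)$, where $P_C$ is the projection onto $C$. Taking $C=H$ shows that every $L$-Lipschitz $F:D\to H$ comes from a single-valued instance.

An *evaluation* at $u$ returns the entire sets $S(u),T(u),G(u)$, and in particular tells whether $u\in D$. A *method* knows $p,N,A$ and the constants. It may evaluate anywhere, use randomness, and do unlimited computation between evaluations.

To describe shapes, identify the plane with $\mathbb C$. For $K\subset\mathbb C$ symmetric about the real axis and $u^*\ne0$, let

$$K[u^*]:=\{su^*+v\mid s\in\mathbb R,\ v\perp u^*,\ s+i\|v\|/\|u^*\|\in K\}.$$

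This is the solid obtained by placing $0$ at $u_0$ and $1$ at $u^*$, and rotating $K$ about the axis through them.

**Definition 2.2** *A* profile *is a compact convex set $K\subset\mathbb C$, symmetric about the real axis, with $0$ and $1$ in its interior. The* lens *and the* spiral region *are*

$$\Lambda:=\{w\mid\operatorname{Re}(\bar w(1-w))\ge\cos\psi\,|w|\,|1-w|\},$$

$$\Theta_\psi:=\{1-\varrho e^{i\vartheta}\mid|\vartheta|\le\pi,\ 0\le\varrho\le e^{-|\vartheta|\cot\psi}\}.$$

If $K$ is a profile, then $K[u^*]$ is convex. The solid $\Lambda[u^*]$ is the spindle of Section 1. By the inscribed angle theorem and the law of sines, $\Lambda$ is the convex hull of the two circular arcs

$$\frac{\sin(\psi-\varphi)}{\sin\psi}\,e^{\pm i\varphi},\qquad0\le\varphi\le\psi. \tag{4}$$

The greatest distance from a point of $\Lambda$ to $[0,1]$ is $r_*$, attained at $\varphi=\psi/2$. For $\Theta_\psi$ the greatest distance is $\max_\vartheta e^{-\vartheta\cot\psi}\sin\vartheta=r_1$, attained at $\vartheta=\psi$.

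The quotient $r_1/r_*=2(1+\cos\psi)e^{-\psi\cot\psi}$ is at least $3/e$ for $\psi\le\pi/3$, and at least $2e^{-\pi/\sqrt{27}}>1$ otherwise. It tends to $2$ as $\theta\to0$.

## 3 Iterative Algorithms

The first algorithm is that of [1], with a fixed tolerance $\nu$ for the selections.

**Algorithm 1**

**Step 0** Choose $x_0\in S(u_0)$, $y_0\in T(u_0)$ and $z_0\in G(u_0)$. Set $n=0$.

**Step 1** Let $u_{n+1}=u_n+\alpha_n(\Psi(u_n,x_n,y_n,z_n)-u_n)$, where $\alpha_n\in(0,1]$ is such that $u_{n+1}\in\operatorname{int}D$.

**Step 2** Choose selections at $u_{n+1}$ that are related to those at $u_n$ as in Lemma 2.1. Increase $n$ and go to Step 1.

The second algorithm applies to single-valued instances.

**Algorithm 2**

**Step 0** Choose $k>0$, and let $t_n=\min\{1,\,n/(k+Ln)\}$ for $n\ge0$. Set $n=0$.

**Step 1** Let $u_{n+1}=u_0+t_{n+1}(F(u_n)-u_0)$. Increase $n$ and repeat.

**Discussion** Both algorithms replace the point $F(u_n)$ by a more cautious one. Algorithm 1 pulls it back toward the current iterate, while Algorithm 2 pulls it back toward the starting point. Algorithm 2 makes one evaluation per step and never tests membership in $D$.

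## 4 Convergence Theorems

**Theorem 4.1** *Suppose that a single-valued instance has a solution $u^*\neq0$, and that $D$ contains every point within $2\|u^*\|/k$ of $\Lambda[u^*]$. Then the iterates of Algorithm 2 remain in $D$, and*

$$\|u_n-u^*\|\le\frac2k\,L^{\,n-n_0}\|u^*\|\qquad\text{for }n\ge n_0:=\lceil k/\theta\rceil.$$

*In particular, let $K$ be a profile with $\Lambda\subset\operatorname{int}K$. For a $k$ depending only on $K$ and $\theta$, all single-valued instances with $D\supset K[u^*]$ are solved to relative error $\varepsilon$ in $O(\theta^{-1}(k+\log(1/\varepsilon)))$ evaluations, in any Hilbert space.*

**Proof** By the Kirszbraun–Valentine theorem [15], $F$ extends to an $L$-Lipschitz mapping of $H$ into $H$. We run the algorithm on the extension and show that it never leaves $D$.

For $t\in[0,1]$, let $w(t)$ be the fixed point of $tF$, so that $w(0)=0$ and $w(1)=u^*$. We first show that $w=w(t)$ lies in $\Lambda[u^*]$ for $0<t<1$. Put $a=u^*-w$ and $b=F(w)-w$. Then $\|b-a\|\le L\|a\|$, so

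$$2\langle a,b\rangle\ge\|b\|^2+(1-L^2)\|a\|^2\ge2\cos\psi\,\|a\|\,\|b\|.$$

Since $w=\frac{t}{1-t}\,b$, the claim follows. It implies that $\|w(t)-u^*\|\le\|u^*\|$, and hence $\|F(w(t))\|\le2\|u^*\|$, for all $t\in[0,1]$.

Write $w_n=w(t_n)$. The definition of $t_n$ gives

$$0\le t_{n+1}-t_n\le(1-Lt_n)(1-Lt_{n+1})/k.$$

Since

$$w_{n+1}-w_n=t_n\big(F(w_{n+1})-F(w_n)\big)+(t_{n+1}-t_n)F(w_{n+1}),$$

we obtain $\|w_{n+1}-w_n\|\le(1-Lt_{n+1})\,2\|u^*\|/k$. Therefore

$$\|u_{n+1}-w_{n+1}\|\le Lt_{n+1}\|u_n-w_{n+1}\|\le Lt_{n+1}\|u_n-w_n\|+(1-Lt_{n+1})\frac{2\|u^*\|}{k}.$$

By induction, $\|u_n-w_n\|\le2\|u^*\|/k$ for all $n$, so $u_n\in D$. For $n\ge n_0$ we have $t_n=1$ and $w_n=u^*$, and each further step multiplies the error by at most $L$.

For the last assertion, choose $k\ge2$ so that $K$ contains the closed $(2/k)$-neighborhood of $\Lambda$. □

The next theorem identifies the region that step size control requires.

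**Theorem 4.2** *Let $K$ be a profile.*

*(a) If $\Theta_\psi\subset\operatorname{int}K$, there is a constant step size with which Algorithm 1 converges to $u^*$ on every single-valued instance that has a solution $u^*\ne0$ and satisfies $D\supset K[u^*]$.*

*(b) If $\Theta_\psi\not\subset K$, there is an affine single-valued instance in the plane, with $D=K$ and $u^*=1$, on which every admissible sequence of step sizes satisfies*

$$\sum\alpha_n\le\frac{\pi}{\sin\psi\cos\psi},\qquad\inf_n|u_n-u^*|\ge e^{-\pi\cot\psi}.$$

**Proof** (a) Choose $\psi'\in(\psi,\pi/2)$ with $\Theta_{\psi'}\subset\operatorname{int}K$. Let $\vartheta_n\in[0,\pi]$ be the angle between $u_n-u^*$ and $-u^*$, and put

$$V_n=\ln(\|u_n-u^*\|/\|u^*\|)+\vartheta_n\cot\psi'.$$

Then $V_0=0$, and $V_n\le0$ implies $u_n\in\Theta_{\psi'}[u^*]\subset\operatorname{int}D$.

In a plane containing both vectors, write $F(u_n)-u_n=\omega(u_n-u^*)$ with $\omega\in\mathbb C$ and $\operatorname{Im}\omega\ge0$. Then $|\omega+1|\le L$. By the triangle inequality for angles, a step of size $\alpha$ gives

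$$V_{n+1}-V_n\le\ln|1+\alpha\omega|+\cot\psi'\arg(1+\alpha\omega)\le\alpha\Big(\frac{L}{\sin\psi'}-1\Big)+O(\alpha^2),$$

uniformly in $\omega$. The right side is negative for small $\alpha$. Thus the iterates stay in $\operatorname{int}D$, and each step multiplies the error by at most $1-\alpha\theta$.

(b) Let $F(u)=1+(1-e^{-i\psi}\cos\psi)(u-1)$ on $K$. Its Lipschitz constant is $\sin\psi=L$. A step of size $s$ multiplies $1-u$ by

$$m(s)=1-se^{-i\psi}\cos\psi.$$

For $s\in[0,1]$ we have $|m(s)|\le1$ and $b:=\arg m(s)\in[0,\pi/2-\psi]$.

Write the polygonal path through the iterates as $1-\varrho e^{i\vartheta}$, with $\vartheta$ continuous and initially $0$. Taking real and imaginary parts of $m'/m$ shows that, along each step,

$$\frac{d\vartheta}{ds}=\frac{\cos\psi\sin(\psi+b)}{|m|}\ge\sin\psi\cos\psi,\qquad\frac{d}{ds}(\ln\varrho+\vartheta\cot\psi)=\frac{\cot\psi\sin b}{|m|}\ge0.$$

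Hence $\varrho\ge e^{-\vartheta\cot\psi}$ on the whole path.

By symmetry, $K$ misses a point $1-\varrho_0e^{i\vartheta_0}$ of $\Theta_\psi$ with $0<\vartheta_0\le\pi$. The path lies in the convex set $K$, which contains $1$. If it reached the angle $\vartheta_0$, it would do so with $\varrho\ge\varrho_0$, and $K$ would contain the missing point. So $\vartheta<\pi$ throughout, and both bounds follow. □

For set-valued instances we consider balls. Let $B(u,R)$ denote the closed ball with center $u$ and radius $R$.

**Theorem 4.3** *Suppose that an instance has a solution $u^*$, and that $D\supset B(0,R)$ with $R>\frac{2-\theta}{\theta}\|u^*\|$. Let $\nu>0$ be sufficiently small, and choose the selections in Step 0 so that the residual is within $\nu R$ of its infimum. Then Algorithm 1 can take $\alpha_n=1$ for all $n$, and it converges linearly to a solution. The $n$th residual is at most $(1-\theta/2)^nR$.*

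**Proof** Lemma 2.1, applied at $u^*$ and $0$, shows that the initial residual is at most $(1+L_\nu)\|u^*\|+\nu R$. With unit steps the residual is the step length, and the lemma shows that each step multiplies it by at most $L_\nu$. For small $\nu$ we have $L_\nu\le1-\theta/2$ and

$$\frac{(1+L_\nu)\|u^*\|+\nu R}{1-L_\nu}<R.$$

Thus the iterates and their limit lie in the interior of the ball. The selections form Cauchy sequences. Their limits lie in the corresponding values at the limit point, by closedness and $M$-Lipschitz continuity. Continuity of $\Psi$ completes the proof. □

## 5 Lower Bounds

Let $E=\{\pm d^{-1/2}\}^d$, a set of unit vectors in $\mathbb R^d$. If $e$ is uniformly distributed on $E$ and $\|v\|\le R$, then Hoeffding's inequality [7] gives

$$\Pr\{\langle v,e\rangle>\tau\}\le\exp(-d\tau^2/2R^2)\qquad(\tau>0). \tag{5}$$

Each example below is a family of instances indexed by $e\in E$. It suffices to bound the probability of success of a deterministic method for random $e$. Averaging then gives, for each randomized method, a single instance on which the same bound holds.

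**Theorem 5.1** *Let $\theta\in(0,1)$, and let $K$ be a profile with $\Lambda\not\subset K$. There are $c,\varepsilon>0$, depending only on $K$ and $\theta$, with the following property. For every $d\ge1$ and every method making at most $m$ evaluations, there are single-valued instances in $\mathbb R^{d+1}$, with $\|u^*\|=1$, on which the probability of an output within $\varepsilon$ of $u^*$ is at most*

*(a) $2^{m+1}e^{-cd}$, where $D$ is the convex set $K[u^*]$;*

*(b) $(m+1)e^{-cd}$, where $D\supset K[u^*]$ is a union of two convex sets and is star-shaped about $u_0$.*

**Proof** Since $K$ is convex and symmetric, it misses the two points (4) for some $\varphi\in(0,\psi)$. Put

$$h=\sin\varphi,\qquad t_1=\frac{\sin(\psi-\varphi)}{\sin\psi}=\cos\varphi-h\cot\psi,\qquad\chi=\frac\psi2+\frac\pi4.$$

Write points of $\mathbb R\times\mathbb R^d$ as $u=(t,v)$. Let $q=(t_1,0)$, and for $e\in E$ let

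$$u_e^*=(\cos\varphi,\,he),\qquad b_e=(\cos\psi,\,e\sin\psi),\qquad a_e=(\cos\chi,\,e\sin\chi).$$

Note that $u_e^*-q=(h/L)b_e$.

*The mappings.* With $s_+=\max\{s,0\}$, define

$$F_0(u)=(\cos\varphi,0)-L(u-q),\qquad F_e(u)=F_0(u)+2L\langle a_e,u-q\rangle_+\,a_e.$$

The mapping $F_e$ is continuous, and it is affine on each of two half-spaces. Its linear parts are $-LI$ and $L(2a_ea_e^{\mathsf T}-I)$. Each is $L$ times an isometry, so $F_e$ is $L$-Lipschitz.

The vector $a_e$ bisects the acute angle between $b_e$ and $(0,e)$. Hence $2\langle a_e,b_e\rangle a_e-b_e=(0,e)$, and

$$F_e(u_e^*)=(\cos\varphi,0)+h(0,e)=u_e^*.$$

*The domain.* Let $K'\subset\mathbb R^2$ be the set $K$ rotated counterclockwise through $\varphi$. It contains $(0,0)$ and $(\cos\varphi,h)$, but not $(t_1,0)$.

If $(t,v)\in K[u_e^*]$, then $(t,\langle v,e\rangle)\in K'$. Indeed, projection onto the plane spanned by $(1,0)$ and $(0,e)$ preserves the component along $u_e^*$ and does not increase the distance from that axis.

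The set $K'$ has no point $(t,s)$ with $s\le0$ and $t\ge t_1$. Otherwise, the segment from that point to $(\cos\varphi,h)$ would meet the first axis at or beyond $(t_1,0)$. Since $(0,0)\in K'$, convexity would then put $(t_1,0)$ in $K'$.

By compactness, there is $\tau\in(0,h/2)$ such that $t_2:=t_1-\tau\tan\chi$ is positive and

$$(t,v)\in K[u_e^*],\ \ \langle v,e\rangle\le\tau\quad\Longrightarrow\quad t\le t_2. \tag{6}$$

The number $\tau$ does not depend on $d$ or $e$. Since $\langle a_e,u-q\rangle=(t-t_1)\cos\chi+\langle v,e\rangle\sin\chi$, we also have

$$t\le t_2,\ \ \langle v,e\rangle\le\tau\quad\Longrightarrow\quad F_e(t,v)=F_0(t,v). \tag{7}$$

Choose $R\ge2$ with $|w|\le R$ on $K$. Say that $u=(t,v)$ *reveals* $e$ if $\|u\|\le R$ and $\langle v,e\rangle>\tau$. By (5), a fixed point of the space reveals $e$ with probability at most $e^{-cd}$, where $c=\tau^2/2R^2$. Every point within $\varepsilon:=h/2$ of $u_e^*$ reveals $e$.

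(a) Use (3) with $C=H$, and let $T$ be the restriction of $F_e$ to $K[u_e^*]$. By (6) and (7), the value of $T$ at a point $u$ that does not reveal $e$ is either $\emptyset$ or $\{F_0(u)\}$.

Follow the method along all sequences of these two answers. This produces a binary tree, independent of $e$, containing fewer than $2^{m+1}$ evaluation points and outputs. If none of them reveals $e$, the actual run follows a branch of the tree and its output is unsuccessful. A union bound proves (a).

(b) Restrict $F_e$ instead to $K[u_e^*]\cup D_0$, where $D_0=\{(t,v)\in B(0,R)\mid t\le t_2\}$. Both sets are convex and contain $0$.

By (6) and (7), the value at a point $u$ that does not reveal $e$ is $\{F_0(u)\}$ if $u\in D_0$, and $\emptyset$ otherwise. The tree therefore has a single branch, containing at most $m+1$ points. □

**Discussion** The hard instances are minimization problems. We have $I-F_e=\nabla f_e$, where $f_e$ is a fixed quadratic minus $L\langle a_e,u-q\rangle_+^2$. This function is $(1-L)$-strongly convex and has a $(1+L)$-Lipschitz gradient. The proof is unchanged if evaluations in $D$ also return $f_e(u)$.

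Conversely, for any smooth strongly convex function with condition number $\kappa=(1+L)/(1-L)$, a suitably scaled gradient step is $L$-Lipschitz, so Theorem 4.1 applies. Hence, for minimizing such functions when they can be evaluated only on an unknown domain, the critical radius in (2) is

$$r_*=\frac12\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The next proposition shows that both orders of growth in Theorem 5.1 are correct, apart from a logarithm in (a). Its use of the gauge function follows [9].

**Proposition 5.2** *Consider single-valued instances in $\mathbb R^d$ with $\|u^*\|\le1$ and $B(0,r)\cup B(u^*,r)\subset D$, where $r\in(0,1]$ is known. A point of $B(u^*,r)$ can be found with at most $(6/\theta r)^d$ evaluations. If $D$ is convex, it can be found with $O(dr^{-4}\log(2d/r)+\theta^{-3}r^{-2})$ evaluations in expectation. From that point, iteration of $F$ stays in $D$ and converges linearly.*

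**Proof** A point of $D$ with residual at most $\theta r$ lies in $B(u^*,r)$, and $F$ maps this ball into itself. Every $(\theta r/2)$-net of the unit ball contains such a point. This gives the first bound.

Now let $D$ be convex, and let $g$ be the gauge of $D\cap B(0,2)$. It is convex and $(1/r)$-Lipschitz, and $g(u^*)\le1/(1+r)\le1-r/2$.

Put $h=r^2/8$, and let $g_h(u)$ be the mean of $g$ over $B(u,h)$. Then $g_h$ is convex and $g\le g_h\le g+r/8$. We use the following fact from [14]: for $v$ uniform on the unit sphere, the vector

$$\frac d{2h}\big(g(u+hv)-g(u-hv)\big)v$$

has mean $\nabla g_h(u)$ and second moment $O(d/r^2)$. For $\|u\|\le1$, bisection with $O(\log(2d/r))$ evaluations computes an approximation $W$ to this vector with error at most $r/16$. If also $u\notin D$, then $g(u)\ge1$, so

$$\langle\mathbb EW,u-u^*\rangle\ge g_h(u)-g_h(u^*)-r/8\ge r/4,\qquad\mathbb E\|W\|^2\le c'd/r^2,$$

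with an absolute constant $c'$.

Start at $0$, and project onto the unit ball after each of the following steps.

- If $u\notin D$, move to $u-r^3W/(4c'd)$. This reduces $\|u-u^*\|^2$ by at least $r^4/(16c'd)$ in expectation.
- If $u\in D$ has residual greater than $\theta r$, move to $F(u)$. Since $\|u-u^*\|\ge\theta r/2$, this reduces $\|u-u^*\|^2$ by at least $\theta^3r^2/4$.

Stop when neither case applies. The squared distance is initially at most $1$, so summing the expected reductions gives the second bound. □

Finally, we show that the radius in Theorem 4.3 cannot be reduced. Here the domain is known in advance, and it is scaled to be the unit ball.

**Theorem 5.3** *Let $\theta\in(0,1)$ and $r>\theta/(2-\theta)$. There are $c,\varepsilon>0$ such that, for every $d\ge1$ and every method making at most $m$ evaluations, some instance of the form (3) in $\mathbb R^{2d+1}$ has the following properties.*

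*(a) $D=B(0,1)$, and the values of $T$ on $D$ are polytopes.*

*(b) There is a solution of norm at most $r$.*

*(c) The method outputs a point of $D$ with a selection of residual less than $\varepsilon$ with probability at most $(m+1)e^{-cd}$.*

**Proof** We may assume $r<1$. Choose $r'\in(\theta/(2-\theta),r)$ and $b>0$ with $r'^2+4b^2\le r^2$. Put

$$g=(1+L)r'-\theta>0,\qquad\tau=\frac g4,\qquad a=(1+L)r'-2L\tau,$$

$$Q=\frac{96}{bg},\qquad Q'=(Q-2b)b.$$

Then $g<2$, $b<1$, $\tau\le r'$, $a+L\le3$ and $a-\theta\ge g/2$.

Write $u=(s,v,t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, and let

$$C=\{(s,v,t)\mid t\ge0,\ \|v\|\le b(2-t)\}.$$

For $u\in B(0,1)$ and $w,e\in E$, define

$$V_w(u)=\big((a+L\langle s,w\rangle)w,\ Qw,\ Q'\big),$$

$$V_e^*(u)=\big(\min\{a+L\langle s,e\rangle,\ (1+L)r'-L\langle s,e\rangle\}\,e,\ Qe,\ Q'\big).$$

Let $T_0(u)=\operatorname{conv}\{V_w(u)\mid w\in E\}$ and $T_e(u)=\operatorname{conv}(T_0(u)\cup\{V_e^*(u)\})$. Both are empty outside the unit ball. Each generating mapping is $L$-Lipschitz, so $T_e$ is $M$-Lipschitz on the ball with constant $L$. If $\langle s,e\rangle\le\tau$, the minimum is attained by its first entry, and therefore $T_e(u)=T_0(u)$.

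*A solution for $T_e$.* Let $u^*=(r'e,2be,0)\in C$, so that $\|u^*\|\le r$. Since $\tau\le r'$, we have $V_e^*(u^*)=(r'e,Qe,Q')$, and

$$V_e^*(u^*)-u^*=(Q-2b)(0,e,b).$$

This vector is normal to $C$ at $u^*$, because $\langle v,e\rangle+bt\le2b$ on $C$, with equality at $u^*$. Thus $u^*=P_C(V_e^*(u^*))$, and $u^*$ is a solution.

*No approximate solution for $T_0$.* Let $u=(s,v,t)\in B(0,1)$, and let $y=\sum_w\pi_wV_w(u)$ be a convex combination. Put $\bar w=\sum_w\pi_ww$, so that $y=(s',Q\bar w,Q')$ for some $s'$. Write $P_C(y)=(s',v',t')$.

If $t'=2$, the residual is at least $1$. Suppose that $t'<2$. The variational inequality for the projection, tested at $(s',0,2)\in C$, gives

$$(Q'-2)(2-t')\le(Q'-t')(2-t')\le\langle Q\bar w-v',v'\rangle\le Q\|\bar w\|\,b(2-t').$$

Hence $\|\bar w\|\ge1-4/(Qb)=1-g/24$, and so $1-\|\bar w\|^2\le g/12$.

Since $a+L\langle s,w\rangle\le3$ and $\langle w,\bar w\rangle\le1$, we have

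$$\langle s',\bar w\rangle=\sum_w\pi_w(a+L\langle s,w\rangle)\langle w,\bar w\rangle\ge a+L\langle s,\bar w\rangle-3(1-\|\bar w\|^2).$$

It follows that

$$\|s'-s\|\ge\langle s'-s,\bar w\rangle\ge a-\theta-g/4\ge g/4.$$

In both cases the residual is at least $\varepsilon:=g/4$.

*Conclusion.* Run the method on $T_0$. It produces at most $m$ evaluation points and one output, all independent of $e$. By (5), with probability at least $1-(m+1)e^{-d\tau^2/2}$, all of those that lie in the unit ball satisfy $\langle s,e\rangle\le\tau$.

In that event the run on $T_e$ is identical, and its output either lies outside $D$ or has residual at least $\varepsilon$ for every selection. Take $c=\tau^2/2$. □

## 6 Summary

The theorems above replace the hypothesis $\sum\alpha_n=\infty$ of [1] by geometric conditions on the domain and show that these conditions are sharp.

For single-valued data, step size control is not optimal. It needs the spiral region, whereas a neighborhood of the spindle suffices. No convex solid of revolution that omits part of the spindle permits a dimension-free method. This lower bound depends on the domain being known only through evaluations, which is the information that a backtracking search for $\alpha_n$ uses.

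For set-valued data, the algorithm of [1] with a nearly best initial selection already attains the smallest possible radius among balls centered at the starting point.

We have not treated the borderline cases, in which the spindle or the spiral region touches the boundary of the solid, or the radius equals the critical value. For set-valued data we have not determined the critical shape among solids other than balls. The example in Theorem 5.3 uses the constraint set $C$, so it makes no claim about convex-valued problems with $A=0$.
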